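# Hidden Terminals and the Price of Reactive Jamming in Multi-Hop Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study medium access against a jammer that knows the entire history and may block each node in a $(1-\epsilon)$-fraction of every sufficiently long time window. In dense unit disk graphs, a constant fraction of the non-jammed rounds can be used, independently of $\epsilon$, if the jammer must decide before each round begins. We show that no protocol retains this guarantee if the jammer may first sense the carrier at its victim. For dense networks of bounded independence in which a node has at most $\alpha$ mutually hidden neighbors, the optimal worst-case fraction is $\Theta(\epsilon^{1-1/\alpha})$. A distributed protocol attains it, given a common start, $\epsilon$, and bounds on the window length and the network parameters. The impossibility holds even for protocols that know the network. The optimum is thus constant in a single hop and $\Theta(\sqrt\epsilon)$ on a line. For general unit disk graphs we place it between $\Omega(\epsilon^{4/5})$ and $O(\epsilon^{2/3})$. We also find the exact exponent for every fixed arrangement of equally large dense clusters, and show that large uniform grids suffer a polynomial loss as well.

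## 1 Introduction

A wireless channel is open to anyone who wants to disturb it. A robust medium access control (MAC) protocol should therefore make good use of whatever time an attacker leaves undisturbed. Richa, Scheideler, Schmid and Zhang [11] brought this goal to multi-hop networks with their protocol JADE. Their jammer attacks nodes individually and must spare each node in only an $\epsilon$-fraction of the rounds. For sufficiently dense unit disk graphs, their main theorem states that a constant fraction of the spared rounds carries a message. The constant does not depend on $\epsilon$.

That jammer commits to its action without knowing anything about the current round. A real device can listen first and emit noise only when it detects a signal. In a single hop such *reactive* jamming need not reduce the competitive throughput: once an elected leader transmits all the time, listening reveals nothing. In a multi-hop network, however, leaders that cannot hear each other collide at their common neighbors. This raises our question: *can any multi-hop protocol keep a competitive throughput independent of $\epsilon$ when the jammer can sense the carrier?*

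We show that none can, however dense the network is and however long the nodes prepare. The worst-case loss is a power of $\epsilon$ determined by the number of hidden terminals.

### 1.1 Model

We use the model of [11], with a more general class of graphs and a reactive adversary.

The network is a graph $G=(V,E)$ with $n$ nodes, and $D(v)$ consists of $v$ and its neighbors. In each synchronous round, a node either transmits or listens. A non-jammed listener senses an idle channel if no neighbor transmits, and receives a message if exactly one does. In all other cases a listener senses a busy channel.

We call $G$ an *$(\alpha,\kappa)$-network* if every $D(v)$ contains at most $\alpha$ pairwise non-adjacent nodes and every two-hop neighborhood contains at most $\kappa$. A single-hop network has $\alpha=\kappa=1$. A unit disk graph (UDG) is a $(5,25)$-network, and a UDG whose nodes lie on a line is a $(2,4)$-network. Following the density condition of [11], $G$ is *dense* if $|D(v)|\ge 2/\epsilon$ for all $v$.

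An adversary is *$(T,1-\epsilon)$-bounded* if, in every execution, each window of $w\ge T$ rounds contains at least $\epsilon w$ non-jammed rounds at each node. It is *$k$-uniform* if the nodes fall into $k$ classes with a common jamming sequence in each class.

There is a *carrier* at $v$ if some node of $D(v)$ transmits. A *reactive* adversary decides whether to jam $v$ from the protocol, the history, its own coins, and one bit about the current round: whether there is a carrier at $v$.

The history includes all earlier random choices. Given the history, the nodes therefore decide independently whether to transmit. In particular, they share no secret from the adversary. Our impossibility results place no other restriction on protocols. Nodes may know the graph, run different programs, and use unlimited memory.

For a time interval $I$, let $f_v(I)$ count the non-jammed rounds at $v$, and let $s_v(I)$ count the rounds in which $v$ receives a message. Write $f(I)$ and $s(I)$ for the sums over all nodes. A protocol is *$c$-competitive* if each sufficiently long interval satisfies $s(I)\ge c f(I)$ with high probability (w.h.p.). This means probability at least $1-n^{-a}$ for any prescribed constant $a$.

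Conversely, an adversary *holds a protocol to ratio $c$* if every interval $I$ with $|I|\ge\epsilon^{-4}$ satisfies
$$\Pr[\,s(I)\le c f(I)\,]\ge 1-e^{-\epsilon^6|I|}.$$
Our impossibility results assume $T\ge T_\epsilon:=2\lceil\ln(1/\epsilon)\rceil/\epsilon$.

### 1.2 Related Work

Awerbuch, Richa and Scheideler [2] introduced competitive medium access against bounded adaptive jammers for a single hop. JADE [11] treats unit disk graphs, and Ogierman et al. [10] treat the SINR model. For connected networks, the negative results of [11] concern JADE itself, whereas ours concern all protocols. Our proofs do not use the analysis in [11].

The closest work on reactive jamming is ANTIJAM [12], whose carrier-sensing adversary we adopt. It is $e^{-\Theta(1/\epsilon^2)}$-competitive in a single hop, does not know $\epsilon$, and aims at fairness among senders. Its authors suggest that similar strategies may work in multi-hop networks. Single-hop leader election under jamming is studied in [13]. Dams, Hoefer and Kesselheim [5] obtain an $O(1/\epsilon)$-approximation against individual jammers for a different objective, the capacity of a given set of links. We know of no earlier multi-hop bound that separates reactive from non-reactive jamming for all protocols.

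Our protocol borrows several ideas. Gilbert and Young [6] use additional honest traffic to hide messages from a reactive jammer. Keeping an action fixed for $T$ rounds appears in [5]. We use it to emulate the beeping model of Cornejo and Kuhn [4], in which we run a standard maximal independent set (MIS) routine in the style of [1, 8]. The parameters $\alpha$ and $\kappa$ are those of the bounded independence model [9]. Measuring interference by how often a node is covered appears in [7].

### 1.3 Our Contributions

We first give a symmetric local-control protocol, called HUM.

**Theorem 1.** *Let $G$ be a dense $(\alpha,\kappa)$-network whose nodes start together and know $\alpha,\kappa,\epsilon,T$ and an integer $\ell\ge\log_2 n$. Against any reactive $(T,1-\epsilon)$-bounded adversary, HUM is*
$$\frac{(\epsilon/\kappa)^{1-1/\alpha}}{40(\alpha+1)}\text{-competitive}$$
*on intervals of length $\Omega(\kappa T\ell^3/\epsilon+(\kappa/\epsilon)^2\log n)$.*

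Any upper bound on $T$ can be used in place of $T$.

Our main result is that the exponent cannot be improved. For a graph $H$, let $H[d]$ be obtained by replacing each vertex with a clique of $d$ nodes, called a *cluster*, and completely joining the clusters of adjacent vertices. If $H$ is a UDG, this amounts to placing $d$ nodes at each of its points.

**Theorem 2.** *Let $\epsilon\le1/32$, $T\ge T_\epsilon$ and $d\ge2/\epsilon$. There are fixed connected graphs $H$ as listed below such that every protocol on $H[d]$ is held to the stated ratio by some reactive $(T,1-\epsilon)$-bounded adversary:*

- *(a) $O(\sqrt\epsilon)$, for a UDG with five points on a line;*
- *(b) $O(\epsilon^{2/3})$, for a UDG with ten points and $\alpha=3$;*
- *(c) $O_\alpha(\epsilon^{1-1/\alpha})$, for an $\big(\alpha,\binom{\alpha+1}2\big)$-network, for every $\alpha\ge2$.*

Hence the optimal worst-case ratio over dense $(\alpha,\kappa)$-networks is $\Theta(\epsilon^{1-1/\alpha})$ for all fixed $\alpha$ and $\kappa\ge\binom{\alpha+1}2$. For $\alpha\le3$ the worst case is attained by a UDG. For unrestricted UDGs a gap remains between $\epsilon^{4/5}$ and $\epsilon^{2/3}$.

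Theorem 2 follows from an exact result for each cluster pattern. A *perfect code* [3] is a vertex set that meets every closed neighborhood exactly once.

**Theorem 3.** *Every graph $H$ with $k$ vertices has a rational exponent $\theta=\theta(H)\in[0,1]$, given by (2) below, with the following properties. Let $\epsilon\le1/32$, $T\ge T_\epsilon$ and $d\ge2/\epsilon$.*

- *(a) Every protocol on $H[d]$ is held to ratio $35k^2\epsilon^\theta$ by some $k$-uniform reactive $(T,1-\epsilon)$-bounded adversary.*
- *(b) A protocol tailored to $H[d]$ is $\Omega_k(\epsilon^\theta)$-competitive against all reactive $(T,1-\epsilon)$-bounded adversaries.*
- *(c) $\theta=0$ if and only if $H$ has a perfect code.*

Finally, spreading the nodes evenly does not remove the loss.

**Theorem 4.** *Let $\epsilon$ be sufficiently small and $T\ge T_\epsilon$. Consider the UDG on a square grid with spacing at most $\sqrt\epsilon$ and side length at least $1/\sqrt\epsilon$. Every protocol on it is held to ratio $O(\sqrt\epsilon\log(1/\epsilon))$ by some reactive $(T,1-\epsilon)$-bounded adversary.*

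## 2 Description of HUM

We first explain where the exponent comes from and then state the protocol.

### 2.1 Intuition

A reactive jammer has two ways to spare a round without allowing a message through. It can spare a round with no carrier, and it can spare a node at which a collision is almost certain. A protocol must guard against both.

Let the nodes of an MIS be *leaders* and all other nodes *followers*. Suppose each leader pauses with a small probability $q$ and transmits otherwise. A follower with $\alpha$ leaders then receives in about a $q^{\alpha-1}$-fraction of its non-jammed rounds, so $q$ should be large. A follower with one leader has no carrier in a $q$-fraction of the rounds. If $q>\epsilon$, the jammer can meet its whole obligation with these rounds and let nothing through.

To use $q\gg\epsilon$ nevertheless, leaders take turns transmitting for $T$ rounds without a pause. The follower with one leader now receives messages at rate $\Omega(\epsilon)$ and wastes rounds at rate $q$. The two ratios $q^{\alpha-1}$ and $\epsilon/q$ balance at $q=\epsilon^{1/\alpha}$.

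### 2.2 Protocol Description

Let $q=(\epsilon/\kappa)^{1/\alpha}$.

> **Setup.** Compute an MIS of leaders. Color the leaders with $1,\dots,\kappa$ so that leaders with a common neighbor get different colors (Section 3.2).
>
> **Operation.** Time is divided into *frames*, each consisting of $\kappa$ *subframes* of $T$ rounds. In every round of subframe $i$:
> - a leader of color $i$ transmits;
> - every other leader transmits independently with probability $1-q$;
> - followers listen.

## 3 Analysis

Sections 3.1 and 3.2 prove Theorem 1. Section 3.3 constructs the adversary, which is applied to clusters in Section 3.4 and to grids in Section 3.5. We use the standard Chernoff and Azuma inequalities.

When the interval $I$ is fixed, we omit it from the notation. Let $b_v$ count its non-jammed rounds with a carrier at $v$, and let $e_v$ count its rounds without a carrier at $v$. Then $f_v\le b_v+e_v$.

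**Lemma 1.** *Suppose $v$ listens throughout $I$. Suppose also that in each round, given the history and a carrier at $v$, exactly one neighbor transmits with probability at least $\pi$. Then for any reactive adversary and any $\lambda>0$,*
$$\Pr[s_v<\pi b_v/2-\lambda]\le e^{-\lambda}.$$

*Proof.* Condition on the history, the adversary's coins and the carrier bit at $v$. These determine whether the round counts towards $b_v$. If it does not, $v$ receives nothing. If it does, the indicator $X$ of a reception has mean at least $\pi$, so
$$\mathbb E[e^{-X}]\le1-(1-1/e)\pi\le e^{-\pi/2}.$$
Induction over the rounds gives $\mathbb E[e^{\pi b_v/2-s_v}]\le1$. Now apply Markov's inequality. ∎

### 3.1 Proof of Theorem 1

We postpone the proof of the following lemma to Section 3.2.

**Lemma 2.** *Against any $(T,1-\epsilon)$-bounded adversary, the setup can be completed w.h.p. in a fixed number $t_0=O(\kappa T\ell^3)$ of rounds.*

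Assume the setup succeeded, and put $\delta=\epsilon/\kappa=q^\alpha$. First let $I$ lie after the setup, with $|I|\ge4\kappa T$ and $|I|=\Omega(\delta^{-2}\log n)$.

*Followers.* Let $v$ be a follower adjacent to $m$ leaders, so that $1\le m\le\alpha$. These leaders have distinct colors. In a subframe that belongs to one of them, there is always a carrier at $v$, and exactly one neighbor transmits with probability $q^{m-1}$. In any other subframe, the probability of exactly one transmission given a carrier is
$$\frac{m(1-q)q^{m-1}}{1-q^m}\ge q^{m-1}.$$
So Lemma 1 applies with $\pi=q^{m-1}\ge q^{\alpha-1}\ge\delta$.

The interval contains at least $|I|/(2\kappa T)$ whole frames. Each has a subframe with a permanent carrier at $v$, in which at least $\epsilon T$ rounds are non-jammed. Hence $b_v\ge\delta|I|/2$ always holds. Taking $\lambda=\pi\delta|I|/8\ge\delta^2|I|/8$ gives $s_v\ge\pi b_v/4$ w.h.p.

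Each round lacks a carrier at $v$ independently with probability at most $q^m$, and $q^m\ge\delta$. So $e_v\le2q^m|I|$ w.h.p. Together these bounds give
$$b_v\le4q^{1-\alpha}s_v,\qquad e_v\le\frac{4q\pi b_v}{\delta}\le16q^{1-\alpha}s_v .$$
Thus w.h.p. every follower satisfies $s_v\ge q^{\alpha-1}f_v/20$.

*Leaders.* Suppose there are $r$ leaders. Each has at least $2/\epsilon-1\ge1/\epsilon$ neighbors, all of them followers. So there are at least $r/(\alpha\epsilon)$ followers, and together they have at least $r|I|/\alpha$ non-jammed rounds. The leaders have at most $r|I|$. Therefore
$$s(I)\ge\frac{q^{\alpha-1}}{20(\alpha+1)}f(I).$$

Finally, let $I$ be any interval of the length required in the theorem, and let $I'$ be its part after the setup. Then $I'$ meets the conditions above and has $|I'|\ge t_0/\epsilon$. Hence $f(I)\le nt_0+f(I')\le2f(I')$, and the theorem follows. ∎

### 3.2 Proof of Lemma 2

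Group the rounds into *slots* of length $T$. A node *beeps* by transmitting throughout a slot. A listener with a beeping neighbor never senses an idle channel in that slot. A listener without one senses it at least once, since some round is non-jammed. So a listener learns without error whether a neighbor beeped.

*Computing an MIS.* Let $C$ be a sufficiently large constant. Initially all nodes are undecided. Run stages $j=\ell,\ell-1,\dots,0$, each consisting of $C\ell$ trials of the following form.

1. Each undecided node becomes a candidate with probability $2^{-j-2}$.
2. In each of $C\ell$ slots, each candidate beeps or listens with equal probability.
3. Candidates that heard no beep join the set and beep once more. They and their neighbors become decided.

Two adjacent candidates both join only if they made the same choices throughout step 2, which has probability $2^{-C\ell}$. So the set is independent w.h.p.

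Let $U$ denote the current set of undecided nodes. We claim that w.h.p. every $v\in U$ has $|D(v)\cap U|\le2^j$ when stage $j$ begins. This is clear for $j=\ell$. Assume it for $j$, and consider a trial in which $v\in U$ has $|D(v)\cap U|>2^{j-1}$. For $u\in D(v)\cap U$, the event that $u$ is the only candidate in $D(u)\cup D(v)$ has probability at least
$$2^{-j-2}\,(1-2^{j+1}2^{-j-2})=2^{-j-3}.$$
These events are disjoint, and each makes $v$ decided. So $v$ becomes decided with probability at least $1/16$. After $C\ell$ trials, w.h.p. every undecided $v$ has $|D(v)\cap U|\le2^{j-1}$. This proves the claim, and for $j=0$ it shows that no node remains undecided. The routine takes $O(\ell^3)$ slots.

*Coloring.* Say that two leaders *conflict* if they have a common neighbor. A leader conflicts with at most $\kappa-1$ others. One slot of beeping in the conflict graph can be emulated by two slots: leaders beep in the first, and followers that heard a beep repeat it in the second.

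For $i=1,\dots,\kappa$, run the MIS routine on the conflict graph of the uncolored leaders and give color $i$ to its output. A leader that remains uncolored in run $i$ conflicts with a leader of color $i$. So all leaders are colored after $\kappa$ runs. ∎

### 3.3 Limitations of Arbitrary Protocols

We reduce impossibility to an inequality about a single round. From now on, $\epsilon\le1/32$ and $\rho=16\epsilon$.

Suppose the nodes transmit independently with probabilities $p=(p_u)_{u\in V}$. Let $P^0_v$ be the probability that no node of $D(v)$ transmits, and $P^1_v$ the probability that exactly one does. For a threshold $\sigma>0$, define
$$W=\{v:P^1_v\le\sigma\},\qquad Z=\{v\notin W:P^0_v<\rho\}.$$
Nodes in $W$ receive little even without jamming. Nodes in $Z$ have so few rounds without a carrier that the adversary must spare some other rounds as well. Put
$$F_v=\begin{cases}1&v\in W,\\ \max\{P^0_v,\rho\}&v\notin W,\end{cases}\qquad F=\sum_{v}F_v .$$

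**Lemma 3.** *Let $T\ge T_\epsilon$ and $\sigma,c>0$. Suppose that for every $p\in[0,1]^V$,*
$$\rho\sum_{v\in Z}P^1_v\le cF.\tag{1}$$
*Then every protocol is held to ratio $\sigma+c+3\epsilon$ by some reactive $(T,1-\epsilon)$-bounded adversary. This adversary treats nodes with the same set $D(v)$ identically.*

*Proof.* Before each round, the adversary computes $p$ from the history and tosses a coin that shows heads with probability $\rho$. It *spares* $v$ in three cases:

- $v\in W$;
- there is no carrier at $v$;
- $v\in Z$ and the coin shows heads.

Given the history, $v$ is spared with probability at least $F_v\ge\rho$.

Nodes that are not spared are jammed, subject to one correction. Let $R=\lceil\ln(1/\epsilon)\rceil$, and divide time into blocks of $B=\lfloor R/(2\epsilon)\rfloor$ rounds. If $v$ was spared fewer than $R$ times in the first $B-R$ rounds of a block, then it is not jammed in the last $R$ rounds of that block.

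*The adversary is bounded.* Each node has at least $R$ non-jammed rounds in each block. A window of $w\ge4B$ rounds contains at least $w/(2B)$ whole blocks, and hence at least $wR/(2B)\ge\epsilon w$ non-jammed rounds. Moreover, $4B\le T_\epsilon$.

*Corrections are rare.* Condition on the history before a block. The number of times $v$ is spared in its first $B-R$ rounds stochastically dominates a binomial variable with mean
$$\rho(B-R)\ge8R-16\epsilon(R+1)\ge7R .$$
By the Chernoff bound, a correction at $v$ has probability at most $e^{-2R}\le\epsilon^2$.

*Expected throughput.* Given the history before a round, the expected number of spared nodes is at least $F$. A spared node outside $W\cup Z$ has no carrier and receives nothing. So by (1), the expected number of receptions at spared nodes is at most
$$\sum_{v\in W}P^1_v+\rho\sum_{v\in Z}P^1_v\le(\sigma+c)F.$$
Corrections add at most $\epsilon^2nR$ expected receptions to a block $J$, while $f(J)\ge nR$. With $c'=\sigma+c+\epsilon$ we obtain
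$$\mathbb E[\,s(J)-c'f(J)\mid\text{history before }J\,]\le0 .$$

*Concentration.* We may assume $c'<1$, since $s(I)\le f(I)$ always holds. Then $|s(J)-c'f(J)|\le nB$. An interval $I$ consists of at most $|I|/B$ whole blocks and at most $2B\le\epsilon^{-2}$ other rounds.

By Azuma's inequality, the sum of $s(J)-c'f(J)$ over the whole blocks exceeds $\epsilon^2n|I|$ with probability at most
$$e^{-\epsilon^4|I|/(2B)}\le e^{-\epsilon^6|I|}.$$
If $|I|\ge\epsilon^{-4}$, the other rounds contribute at most $\epsilon^2n|I|$ receptions, and $f(I)\ge\epsilon n|I|$. Outside the exceptional event we therefore have $s(I)\le(c'+2\epsilon)f(I)$. ∎

### 3.4 Proofs of Theorems 2 and 3

We call the vertices of $H$ *sites* and write $D(g)$ for the closed neighborhood of a site $g$ in $H$. Given weights $x_g\ge0$, let $x(A)$ be the total weight of a set $A$, and define
$$X_g=x(D(g)),\qquad Y_g=X_g-\max_{u\in D(g)}x_u,\qquad M=\min\{1,\min_gX_g\}.$$
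One should think of cluster $g$ as being silent with probability $\epsilon^{x_g}$. Then $X_g$ is the exponent for a missing carrier, and $Y_g$ bounds the exponent for a reception. Define
$$\theta(H)=\min_{x\ge0,\ h:\ X_h\ge1}\ \max\Big\{\max_gY_g,\ \ 1+Y_h-M\Big\}.\tag{2}$$

Fixing the site $h$ and a heaviest site in each $D(g)$ turns (2) into a linear program with integer coefficients. So the minimum is attained and is rational. It is clearly nonnegative. Putting weight 1 on $h$ and 0 elsewhere shows that $\theta\le1$.

**Proof of Theorem 3(a).** We verify (1) with $\sigma=k\rho^\theta$ and $c=k^2\rho^\theta$. Lemma 3 then gives a $k$-uniform adversary and the ratio $(k+k^2)\rho^\theta+3\epsilon\le35k^2\epsilon^\theta$.

Let $Q_g$ be the probability that cluster $g$ is silent. Put $x_g=\min\{1,\log_\rho Q_g\}$, with $x_g=1$ if $Q_g=0$. Then $Q_g\le\rho^{x_g}$, with equality if $x_g<1$. For a node $v$ in cluster $g$, it follows that
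$$P^1_v\le\sum_{u\in D(g)}\ \prod_{w\in D(g)\setminus\{u\}}Q_w\le k\rho^{Y_g},\qquad\max\{P^0_v,\rho\}=\rho^{\min\{1,X_g\}}.$$

*Case 1: $W\ne\emptyset$.* Then $W$ contains a whole cluster, so $F\ge d$. The left side of (1) is at most $\rho kd\le cF$.

*Case 2: $W=\emptyset$.* Then $Y_g<\theta$ for all $g$, and $F\ge d\rho^M$. Let $v\in Z$ lie in cluster $h$. Since $P^0_v<\rho$, we have $X_h\ge1$. So $(x,h)$ is feasible in (2), which forces $1+Y_h-M\ge\theta$. Hence
$$\rho P^1_v\le k\rho^{1+Y_h}\le k\rho^{\theta+M}.$$
Summing over at most $kd$ nodes gives (1). ∎

**Proof of Theorem 3(b).** Let $(x,h)$ attain the minimum in (2). In each round, one designated node of each cluster $g$ transmits with probability $1-\epsilon^{x_g}/4$. All other nodes are *listeners* and never transmit. A listener $v$ in cluster $g$ has
$$P^0_v\le\epsilon^{X_g}/4,\qquad P^1_v\ge\pi_g:=4^{-k}\epsilon^{Y_g}\ge4^{-k}\epsilon^\theta .$$

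Let $|I|=\Omega(T+4^k\epsilon^{-2}\log n)$ and $\lambda=4^{-k}\epsilon^2|I|/8$. By Lemma 1 and the Chernoff bound, w.h.p. every listener satisfies
$$s_v\ge\pi_gb_v/2-\lambda,\qquad e_v\le\epsilon^{\min\{1,X_g\}}|I|/2 .$$

A listener in cluster $h$ thus has $b_v\ge f_v-e_v\ge\epsilon|I|/2$, and so $s_v\ge\pi_h\epsilon|I|/8\ge\lambda$. There are $d-1\ge n/(2k)$ such listeners. Since $1+Y_h\le\theta+M$, we get
$$s(I)\ge n\lambda/(2k),\qquad s(I)=\Omega_k(\epsilon^{\theta+M}n|I|).$$

By the first of these bounds, the listeners satisfy
$$\sum_v b_v\le2\cdot4^k\epsilon^{-\theta}(s(I)+n\lambda)=O_k(\epsilon^{-\theta}s(I)).$$
The rest of $f(I)$ comes from rounds without a carrier and from the $k\le\epsilon n/2$ designated nodes. It is at most $\epsilon^Mn|I|$, which is $O_k(\epsilon^{-\theta}s(I))$ by the second bound. ∎

**Proof of Theorem 3(c).** The objective in (2) is zero exactly when all $Y_g=0$ and $M=1$. In that case the support of $x$ meets each $D(g)$ exactly once. Conversely, the indicator vector of a perfect code has these properties. ∎

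It remains to find patterns with a large exponent. The next lemma describes the obstruction. Whichever site $u$ serves $h$, keeping up the carrier just outside the range of $u$ causes collisions inside it.

**Lemma 4.** *Let $\alpha\ge2$. Suppose that for every site $h$ and every $u\in D(h)$ there are sites $z\in D(u)$ and $a_1,\dots,a_{\alpha-1}\notin D(u)$ such that the sets $D(a_i)\setminus D(h)$ are pairwise disjoint subsets of $D(z)$. Then $\theta(H)\ge1-1/\alpha$.*

*Proof.* Fix $x$ and $h$, and let $u$ be a heaviest site of $D(h)$. Put $A_0=\{u\}$ and $A_i=D(a_i)\setminus D(h)$, and let $\beta=\min_{0\le i<\alpha}x(A_i)$.

The sets $A_0,\dots,A_{\alpha-1}$ are disjoint subsets of $D(z)$. Deleting one site leaves at least $\alpha-1$ of them intact, so $Y_z\ge(\alpha-1)\beta$.

Next, $X_h=Y_h+x(A_0)$. Since $u\notin D(a_i)$, we also have $X_{a_i}\le Y_h+x(A_i)$. Hence $M\le Y_h+\beta$.

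The objective in (2) is therefore at least $\max\{(\alpha-1)\beta,\,1-\beta\}\ge1-1/\alpha$. ∎

**Proof of Theorem 2.** By Theorem 3(a), it suffices to give graphs that satisfy Lemma 4.

*(a)* Take the points $0,\,1,\,3/2,\,2,\,3$ on a line. For each $u$, the table gives $z\in D(u)$ and $a_1\notin D(u)$ with $D(a_1)\subseteq D(z)$. So Lemma 4 applies with $\alpha=2$.

| $u$ | $0$ | $1$ | $3/2$ | $2$ | $3$ |
|---|---|---|---|---|---|
| $z$ | $1$ | $2$ | $1$ | $1$ | $2$ |
| $a_1$ | $3/2$ | $3$ | $0$ | $0$ | $3/2$ |

*(c)* Let $H_\alpha$ consist of a clique $z_0,\dots,z_\alpha$ and, for each pair $\{i,j\}$, a site $a_{ij}$ adjacent only to $z_i$ and $z_j$. Each $D(a_{ij})$ is a triangle. The set $D(z_i)$ is the union of $\alpha$ of these triangles, and all $\binom{\alpha+1}2$ triangles cover the graph. So $H_\alpha$ and $H_\alpha[d]$ are $\big(\alpha,\binom{\alpha+1}2\big)$-networks.

Given $h$ and $u\in D(h)$, choose a triangle with $u\in D(a_{ij})\subseteq D(h)$. By symmetry between $i$ and $j$, assume $u\ne z_j$. Take $z=z_j$ and the $\alpha-1$ sites $a_{jl}$ with $l\notin\{i,j\}$. None of these sites lies in $D(u)$, and
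$$D(a_{jl})\setminus D(h)\subseteq\{a_{jl},z_l\}\subseteq D(z_j).$$
These sets are disjoint for different $l$, as required.

*(b)* We realize $H_3$ as a UDG. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be unit vectors at mutual angles of $120^\circ$. For $\{i,j,l\}=\{1,2,3\}$, put
$$z_0=0,\qquad z_i=\mathbf e_i/2,\qquad a_{0i}=\mathbf e_i,\qquad a_{ij}=-1.1\,\mathbf e_l .$$
The sites $z_0,\dots,z_3$ have mutual distances at most $\sqrt3/2$. The squared distances from $a_{0i}$ to $z_0,z_i,z_j$ are $1,\ 0.25,\ 1.75$. Those from $a_{ij}$ to $z_0,z_i,z_l$ are $1.21,\ 0.91,\ 2.56$. Two $a$-sites at an angle of $60^\circ$ have squared distance $1.11$, and all other pairs of $a$-sites are farther apart. So the UDG is exactly $H_3$. ∎

### 3.5 Proof of Theorem 4

Let $\eta\le\sqrt\epsilon$ be the grid spacing. In this section, put
$$\Lambda=\ln(1/\epsilon),\qquad q=\sqrt\epsilon\,\Lambda,\qquad\sigma=3q.$$
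Fix the probabilities $p$, and call a node $u$ *loud* if $1-p_u<q$. We first show that a loud node always causes waste nearby.

**Lemma 5.** *If $u$ is loud and at distance at least 3 from the border, then the sum of $F_v$ over the nodes within distance 3 of $u$ is $\Omega(q\eta^{-2}/\Lambda^2)$.*

*Proof.* Give each node $w$ the weight $\mu_w=\min\{-\ln(1-p_w),\Lambda\}$. Partition the disk of radius $5/2$ around $u$ into a constant number $C_0$ of cells of diameter at most $1/2$.

*Case 1: some cell has weight at least $3\Lambda$.* Its nodes can be split into two sets of weight at least $\Lambda$ each. Each set is silent with probability at most $\epsilon$. Fix a node of the cell. Every node $v$ within distance $1/2$ of it has both sets in $D(v)$, so $P^1_v\le2\epsilon\le\sigma$. This gives $\Omega(\eta^{-2})$ nodes with $F_v=1$, all within distance 3 of $u$.

*Case 2: otherwise.* The disk has total weight at most $3C_0\Lambda$. Let $\tau=(60C_0\Lambda)^{-2}$. For small $\epsilon$ we have $\eta\le\tau$, so there is a multiple $t$ of $\eta$ in $[\tau/2,\tau]$.

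Consider the pairs $(z,a)$ of nodes with
$$z\in D(u),\qquad a=z+(t,0)\notin D(u),$$
lying in the rows within distance $1/2$ of $u$. There are at least $1/\eta-1$ such rows, and each contains exactly $t/\eta$ pairs. This gives $\Omega(\eta^{-2}/\Lambda^2)$ pairs, no two of which share a node.

We claim that any fixed node $w=(w_1,w_2)$ lies in $D(a)\setminus D(z)$ for at most a $5\sqrt t$-fraction of the pairs. Suppose it does so for a pair at height $y$. Then the segment from $z$ to $a$ meets the right half of the unit circle around $u=(u_1,u_2)$ and the left half of the unit circle around $w$. Hence $|\phi(y)|\le t$, where
$$\phi(y)=u_1-w_1+\sqrt{1-(y-u_2)^2}+\sqrt{1-(y-w_2)^2}.$$
Since $\phi''\le-2$, we have $|\phi(y)-\phi(y')|\ge(y-y')^2$ whenever $y$ and $y'$ are on the same side of the maximum of $\phi$. So the possible heights lie in two intervals of length at most $\sqrt{2t}$. These contain at most $2(\sqrt{2t}/\eta+1)$ rows. As $\eta\le t$ and $t$ is small, the claim follows.

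All sets $D(a)$ lie within distance $5/2$ of $u$. The average weight of $D(a)\setminus D(z)$ is therefore at most $5\sqrt t\cdot3C_0\Lambda\le1/4$. For at least half of the pairs, this weight is at most $1/2$. For such a pair no weight in the set is truncated at $\Lambda$, so $D(a)\setminus D(z)$ is silent with probability at least $e^{-1/2}>1/2$.

Fix such a pair, and let $Q$ be the probability that $D(z)\setminus\{u\}$ is silent. Since $u\notin D(a)$, we have $P^0_a\ge Q/2$. If exactly one node of $D(z)$ transmits, then either $u$ is silent or all the others are. Thus
$$P^1_z\le(1-p_u)+Q\le q+2P^0_a .$$
Either $z\in W$ or $P^0_a>q$, and in both cases $F_z+F_a\ge q$. Summing over these pairs proves the lemma. ∎

We now show that $\sum_{v\in Z}P^1_v=O(\Lambda^2/q)\cdot F$ by splitting $Z$ into three parts.

*Nodes within distance 4 of the border.* There are $O(\sqrt\epsilon\,n)$ of them. Since $F\ge\rho n$, they contribute $O(F/\sqrt\epsilon)$, which is within the bound.

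*Other nodes with no loud node in $D(v)$.* Here $P^0_v<\rho<1/e$, so
$$P^1_v=P^0_v\sum_{u\in D(v)}\frac{p_u}{1-p_u}\le\frac{P^0_v\ln(1/P^0_v)}q\le\frac{\rho\Lambda}q=\frac{\Lambda}{q}F_v .$$

*The remaining nodes.* Each has in its disk a loud node at distance at least 3 from the border. Among these loud nodes, choose a maximal set $U$ with mutual distances greater than 6. The remaining nodes lie within distance 7 of $U$, so there are $O(|U|\eta^{-2})$ of them. The disks of radius 3 around $U$ are disjoint, so Lemma 5 gives $F=\Omega(|U|q\eta^{-2}/\Lambda^2)$. This part is therefore within the bound too.

Thus (1) holds with $c=O(\rho\Lambda^2/q)=O(q)$, and Lemma 3 completes the proof. ∎

### 3.6 Weaker and Stronger Jammers

The fractional exponents are specific to a jammer that senses the carrier at its victim. To see this, consider dense UDGs with the setup of Lemma 2.

*No information about the current round.* This is the adversary of [11]. Let every leader transmit with probability $1/2$. Each non-jammed round of a follower is then a reception with probability at least $2^{-5}$. Accounting for the leaders as in Section 3.1 gives a ratio independent of $\epsilon$. The loss in Theorem 2(a) and (b) is therefore caused by the carrier bit alone.

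*Full information about the current round.* If the jammer sees the set of all transmitters and $T\ge1/\epsilon$, the optimal worst-case ratio is $\Theta(\epsilon)$ as $\epsilon\to0$. To attain it, run HUM with $q=1$. Every follower then receives at least $\epsilon T$ messages per frame.

For the converse, the pattern of Theorem 2(a) has no perfect code. So in each round some cluster does not have exactly one transmitter in its disk. The jammer spares that cluster, and in addition spares everybody once every $\lfloor1/(2\epsilon)\rfloor$ rounds. This jammer is $(T,1-\epsilon)$-bounded, and long intervals have $f(I)\ge n|I|/5$ and $s(I)=O(\epsilon n|I|)$.

## 4 Conclusion

A competitive throughput independent of $\epsilon$ cannot be guaranteed against reactive jammers in multi-hop networks, at any density. In dense networks of bounded independence with $\alpha$ hidden terminals, the best guarantee is of order $\epsilon^{1-1/\alpha}$.

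Several questions remain. We have not determined the worst-case exponent for unrestricted unit disk graphs, which lies in $[2/3,4/5]$, nor the exponent for grids. Also, HUM needs $\epsilon$ and a common start, and only its leaders transmit. We do not know whether the same ratio can be reached by a protocol that, like ANTIJAM, does not know $\epsilon$ and shares the channel among all senders.
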